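# Expansion on Combinatorial Polyhedra: a Dichotomy for the Faces of Constraint Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matsui and Tamura derived the adjacency structure of equality constrained 0-1 polytopes from a reflection property. This paper shows that a form of that property marks the exact range of the Mihail–Vazirani conjecture among classes of 0-1 polytopes defined by constraints and closed under taking faces.

Call a 0-1 polytope *reflective* if the smallest face containing any two vertices is symmetric about their midpoint. Fix an arbitrary set of constraint types, and consider the 0-1 polytopes defined by such constraints, together with all their faces. If every constraint type is reflective, then all these polytopes have edge expansion at least one. If a single type is not reflective, then some of them have exponentially small edge expansion. The same condition decides whether they are all combinatorial in the sense of Naddef and Pulleyblank. Reflective polytopes also satisfy the non-revisiting path conjecture. In the last section, we show that this conjecture is false for a 0-1 polytope in $\mathbb R^9$.

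## 1 Introduction

An algorithm which follows the edges of a polytope needs the graph of the polytope to be well connected. For optimization, one asks for short paths. Naddef [16] proved the Hirsch conjecture for 0-1 polytopes, and Matsui and Tamura [14] proved its monotone version. For random walks, one asks that there be no bottleneck. The *edge expansion* $h(P)$ is the minimum of $|\delta(S)|/|S|$, where $S$ is a non-empty set of at most half of the vertices and $\delta(S)$ is the set of edges leaving $S$. Mihail and Vazirani conjectured that $h(P)\ge1$ for every 0-1 polytope (see [4, 10]).

This conjecture has been studied class by class. Mihail [15] treated matching and order ideal polytopes, and Kaibel [10] treated stable set and perfect matching polytopes. Anari, Liu, Oveis Gharan and Vinzant [1] proved it for matroid base polytopes. For random 0-1 polytopes, see [3, 8]. In the negative direction, Gillmann [6] and Kwok, Lau and Tung [12] found 0-1 polytopes with poor *vertex* expansion.

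Here we treat all constraint types at once. Let $\Gamma$ be a set of 0-1 polytopes, each identified with its vertex set. A *$\Gamma$-system* is a finite list of constraints
$$(z_{i_1},\dots,z_{i_k})\in R\qquad(R\in\Gamma)$$
on 0-1 variables, where indices may be repeated. Let $\mathcal P(\Gamma)$ consist of the convex hulls of the solution sets of $\Gamma$-systems and, as in [14], all their non-empty faces.

**Theorem 1.1** *Let $\Gamma$ be any set of 0-1 polytopes.*

*(1) If every member of $\Gamma$ is reflective, then $h(P)\ge 1$ for every $P\in\mathcal P(\Gamma)$.*

*(2) Otherwise, there is a constant $c>0$ such that, for infinitely many $n$, the class $\mathcal P(\Gamma)$ contains a polytope $P\subseteq\mathbb R^n$ with $h(P)\le 2^{-cn}$.*

In particular, the conjecture fails in general, and there is no intermediate behaviour. The main work is in (2), which builds a bottleneck out of *any* failure of reflection.

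Section 2 relates reflectivity to the properties in [14, 17]. Section 3 proves (1) by means of Kaibel's criterion. Section 4 shows that every non-reflective constraint defines certain bipyramids. It uses the closure operations of constraint satisfaction [9] and a Ramsey argument in the spirit of [2]; its conclusion resembles the classification of Boolean functions of degree one on a slice [5]. Section 5 proves (2). The idea of separating two large vertex sets by a few middle vertices comes from [6, 12]. Section 6 shows that Naddef's theorem cannot be strengthened to the non-revisiting path conjecture.

## 2 Fundamental properties

For vertices $x,y$ of a 0-1 polytope, let $[x,y]$ be the smallest face containing both. A vertex $z$ belongs to $[x,y]$ if and only if $(x+y)/2$ is a convex combination of vertices in which $z$ has a positive coefficient. In that case $(x,z,y)$ is monotone in each co-ordinate. Distinct vertices $x,y$ are adjacent if and only if $[x,y]=\{x,y\}$.

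We keep the names B and C used in [14].

**Property B:** If $x,z,y$ are vertices and $(x,z,y)$ is monotone in each co-ordinate, then $x+y-z$ is a vertex.

**Property C:** If two distinct vertices are not adjacent, then their sum is also the sum of another pair of vertices.

**Property D:** If $z\in[x,y]$, then $x+y-z$ is a vertex.

Property C defines the combinatorial polytopes of Naddef and Pulleyblank [17]. In Property D, the vertex $x+y-z$ lies in $[x,y]$ automatically. So Property D is reflectivity. Clearly B implies D, and D implies C.

**Lemma 2.1** *If every member of $\Gamma$ is reflective, then so is every member of $\mathcal P(\Gamma)$.*

**Proof.** Let $x,y,z$ be solutions of a $\Gamma$-system with $z\in[x,y]$. Then $x+y-z$ is 0-1 valued. Project the convex combination witnessing $z\in[x,y]$ to the variables of one constraint. This gives the same relation among the projections in the corresponding $R\in\Gamma$. Hence $x+y-z$ satisfies that constraint. Finally, Property D passes to faces. □

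The following constraints are reflective:

- a linear equation, over $\mathbb R$ or any abelian group, since it has Property B;
- a constraint whose polytope has a complete graph, such as $z_3=z_1z_2$;
- any constraint on two variables.

The constraint $z_1+z_2+z_3\le2$ is not reflective. Indeed, $[100,011]$ is the whole polytope, and the reflection of $000$ is missing.

## 3 Reflective polytopes

Fix a co-ordinate $j$. For a face $F$, put $F_s=\{x\in F\mid x_j=s\}$.

**Lemma 3.1** *Let $F$ be a face of a reflective polytope with $F_0,F_1\ne\emptyset$. Then there is a probability distribution on the edges between $F_0$ and $F_1$ whose two end vertices are uniform on $F_0$ and $F_1$, respectively.*

**Proof.** We use induction on $|F|$. The case $|F|=2$ is trivial, so let $|F|>2$. For a face $G$ with $G_0,G_1\neq\emptyset$, let $U(G)$ be the pair of uniform distributions on $G_0$ and $G_1$.

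Choose $(x,y)\in F_0\times F_1$ uniformly, and let $p_G$ be the probability that $[x,y]=G$. If $p_G>0$, then $G$ has a unique centre of symmetry, and its reflection exchanges $G_0$ and $G_1$. The pairs spanning $G$ are exactly the opposite pairs of $G$. Therefore
$$U(F)=\sum_G p_G\,U(G).$$
Either $p_F=0$, or $|F_0|=|F_1|\ge2$ and $p_F=1/|F_0|$. In both cases $p_F<1$. Cancelling the term for $F$ expresses $U(F)$ as a convex combination of the $U(G)$ for proper faces $G$. Take the same combination of the distributions given by induction. □

Kaibel [10, Theorem 6] proved that a 0-1 polytope has $h(P)\ge1$ if such distributions exist for every face obtained by fixing co-ordinates and every co-ordinate which is not constant on that face. He calls them fractional wall-matchings. Thus Lemmas 2.1 and 3.1 prove Theorem 1.1(1).

An edge path is *non-revisiting* if it never returns to a facet which it has left. Equivalently, its vertices satisfy $x^j\in[x^i,x^k]$ whenever $i<j<k$. The next proof adapts the difference vectors of [14].

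**Theorem 3.2** *Any two vertices $x,y$ of a reflective polytope are joined by a non-revisiting path.*

**Proof.** We find an edge path from $x$ to $y$ with difference vectors $d^1,\dots,d^K$ such that $x+\sum_{i\in S}d^i$ is a vertex for every $S$. Then $x^i+x^k-x^j$ is a vertex for $i<j<k$, which suffices.

Use induction on the Hamming distance, and let $x\ne y$. Take a neighbour $u$ of $x$ in $[x,y]$. Put $u'=x+y-u$ and $d^1=u-x$. The reflection of $[x,y]$ maps $[x,u']$ onto $[u,y]$. Composing it with the reflection of $[x,u']$ gives
$$[u,y]=[x,u']+d^1.$$
Induction gives $d^2,\dots,d^K$ for the pair $x,u'$, and all the associated vertices lie in $[x,u']$. Their translates by $d^1$ supply the remaining vertices and the path from $u$ to $y$. □

## 4 Constraints which are not reflective

In this section and the next, $R$ is a fixed non-reflective 0-1 polytope. Choose $a,b\in R$ at minimum Hamming distance $k$ such that $[a,b]$ is not symmetric about $(a+b)/2$.

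Delete the co-ordinates on which $a$ and $b$ agree, and complement the remaining co-ordinates on which $a$ is $1$. Then $[a,b]$ becomes a set $F\subseteq\{0,1\}^k$. Put $\bar F=\{\mathbf 1-r\mid r\in F\}$, so that $F\ne\bar F$.

Call $G\subseteq\{0,1\}^k$ *balanced* if it contains $\mathbf 0$ and $\mathbf 1$, and its convex hull has $\frac12\mathbf 1$ in its relative interior. Both $F$ and $\bar F$ are balanced.

A *$G$-design* is a matrix with columns in $G$ and equal row sums. A balanced set has a *full* design, in which every member occurs as a column and every row sum is half the number of columns. For a design $M$, let $e(M,i)$ be the incidence vector of the set of rows equal to row $i$. We write $\wedge$ and $\vee$ for the co-ordinatewise minimum and maximum.

**Lemma 4.1** *Let $G$ be balanced.*

*(1) If $e(M,i)\in G$ for every $G$-design $M$ and every $i$, then $G$ is closed under $\wedge$.*

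*(2) If $G$ is closed under $\wedge$ and $\vee$, then $G=\bar G$.*

**Proof.** Partition the row indices of a full design into classes of equal rows. Each member of $G$ is a union of classes.

(1) By assumption, every class belongs to $G$. Let $r,s\in G$ with $r\wedge s\ne\mathbf 0$. Form a matrix from $r$, $s$, the classes disjoint from $r$, and the classes disjoint from $s$. Every row sum is $2$. The rows indexed by $r\wedge s$ equal each other and no other row. Hence $r\wedge s\in G$.

(2) Distinct rows with equal sums are incomparable. So the meet of all $r\in G$ with $r_i=1$ is the class of $i$. Thus $G$ consists of all unions of classes. □

**Lemma 4.2** *The polytope of any $\{F,\bar F\}$-system with $n$ variables is affinely isomorphic to a member of $\mathcal P(\{R\})$ in $\mathbb R^{2kn+2}$.*

**Proof.** Consider the hypergraph with nodes $(i,s)$, where $1\le i\le k$ and $s\in\{0,1\}$. For every ordered pair $(u,u')$ of adjacent vertices of $F$, it has the hyperedge $\{(i,u_i)\mid u_i\ne u'_i\}$. We first show that it is connected.

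Let $C$ be a union of components, and let $u,v\in F$. Obtain $w$ from $u$ by changing every co-ordinate $i$ with $u_i\ne v_i$ and $(i,u_i)\in C$. We claim that $w\in F$.

Suppose that there is such a co-ordinate. Consider the face which fixes the co-ordinates on which $u$ and $v$ agree. The vector $v-u$ is a non-negative combination of its edge directions at $u$. So one of these edges, say $uu'$, changes such a co-ordinate, and its whole hyperedge lies in $C$. The pair $u',v$ defines the same $w$ and has smaller Hamming distance. The claim follows by induction.

Now let $C$ be a component, and let $C'$ be its image under $(i,s)\mapsto(i,1-s)$. This is also a component.

If $C\cup C'$ misses a node, the claim gives a product decomposition $F=F^1\times F^2$. Both factors are balanced, and each is isomorphic to a face spanned by two vertices at distance less than $k$. By minimality both are symmetric, which contradicts $F\ne\bar F$.

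If $C\cup C'$ contains all nodes and $C\ne C'$, complement co-ordinates so that $C=\{(i,0)\mid 1\le i\le k\}$. The claim for $C$ and $C'$ shows that the resulting set is closed under $\vee$ and $\wedge$. It contains a complementary pair, so it contains $\mathbf 0,\mathbf 1$ and is balanced. Lemma 4.1(2) again contradicts $F\ne\bar F$. Hence the hypergraph is connected.

For each variable $v$ of the given system, introduce $2k$ variables $z_{v,i,s}$. Add two variables, fixed to $0$ and $1$ by passing to a face.

Given $u,u'\in F$ and variables $v_1,\dots,v_k$, form an $R$-constraint as follows. If $u_i\ne u'_i$, put $z_{v_i,i,u_i}$ in the position corresponding to $i$. In every other position, the two vertices of $R$ corresponding to $u,u'$ agree; put the fixed variable with that value there. Then pass to the face on which the tuple of this constraint lies in the face of $R$ spanned by these two vertices.

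Do this for every $v$ and every ordered adjacent pair $(u,u')$, with $v_1=\dots=v_k=v$. By connectivity, these conditions say exactly that
$$z_{v,i,s}\equiv a_i+s+f(v)\pmod 2$$
for a single bit $f(v)$. The choices $(u,u')=(\mathbf 0,\mathbf 1)$ and $(\mathbf 1,\mathbf 0)$ now impose $(f(v_1),\dots,f(v_k))\in F$ and $(f(v_1),\dots,f(v_k))\in\bar F$, respectively. The map $f\mapsto z$ is affine and injective. □

A Boolean function *preserves* $G$ if, applied to the rows of any matrix with columns in $G$, it yields a member of $G$.

**Lemma 4.3** *A Boolean function preserving both $F$ and $\bar F$ depends on at most one variable.*

**Proof.** Fixing variables retains the hypothesis, because both sets contain $\mathbf 0$ and $\mathbf 1$. Negation does not preserve $F$, so the function is monotone. A restriction to two variables which depended on both would be $\wedge$ or $\vee$. Since it would preserve both $F$ and $\bar F$, the set $F$ would be closed under both operations. This contradicts Lemma 4.1(2).

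Hence, if the function is sensitive to one variable at some point, changing any other variable leaves both of its values there unchanged. Repeating this shows that it depends on that variable alone. □

We now define the bipyramids. Let $\Omega$ be a finite set with positive integer weights $w$, and put
$$\mathcal A=\{E\subseteq\Omega\mid w(E)=m\}.$$
For $\omega\in\Omega$, define $\delta_\omega\in\{0,1\}^{\mathcal A}$ by $\delta_\omega(E)=1$ if and only if $\omega\in E$.

**Theorem 4.4** *There is a constant $\Lambda$, depending only on $F$, with the following property. Let $\eta,m$ be positive integers. Suppose that all elements of $\Omega$ have weight $1$, except for at most two elements of weight $\eta$. Suppose also that $m\ge\Lambda\eta$ and $w(\Omega)-m\ge\Lambda\eta$. Then*
$$\{\mathbf 0,\mathbf 1\}\cup\{\delta_\omega\mid\omega\in\Omega\}$$
*is the solution set of an $\{F,\bar F\}$-system with variables indexed by $\mathcal A$.*

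**Proof.** For $G\in\{F,\bar F\}$, impose $(f(E_1),\dots,f(E_k))\in G$ whenever all columns of the $k\times\Omega$ incidence matrix of $E_1,\dots,E_k\in\mathcal A$ belong to $G$. The listed vectors are solutions. Let $f$ be any solution.

An *exchange* at $E\in\mathcal A$ replaces a set $p\subseteq E$ by a set $p'\subseteq\Omega\setminus E$, where $w(p)=w(p')\in\{1,\eta\}$. The main point is the following.

**Claim.** *On the four sets obtained from $E$ by two disjoint exchanges $(p_1,p_1')$ and $(p_2,p_2')$, the function $f$ depends on at most one of the exchanges.*

Let $K$ be the number of columns of a full $F$-design. Its complement is a full $\bar F$-design. By Lemma 4.1, there are $G^*\in\{F,\bar F\}$, a $G^*$-design $M$ and a row $i$ with $e(M,i)\notin G^*$. Let $M$ have $K'$ columns, and put $L=5K(K'+1)$. We shall use this fact:

($*$) Let $G\in\{F,\bar F\}$, let $r^1,\dots,r^5\in G$, and let $c$ be an integer with $5K\le c\le L-5K$. For any choice of signs, some $k\times L$ matrix with columns in $G$ has row sum vector $c\mathbf 1\pm r^1\pm\dots\pm r^5$.

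Indeed, represent $+r$ by the column $r$, and $-r$ by a full design with one column $r$ deleted. This uses at most $5K$ columns and gives the required sums up to a constant. Complete the matrix with columns $\mathbf 1$ and $\mathbf 0$.

*Step 1: homogeneous families.* For $j=1,2$, choose a family $U_j$ of blocks outside $E$ and a family $W_j$ of blocks inside $E$. Each block consists of $w(p_j)$ elements of weight $1$. All blocks are disjoint from each other and from $p_1,p_1',p_2,p_2'$. A large $\Lambda$ allows as many blocks as we wish.

Modify $E$ by including $p_1,p'_1,p_2,p'_2$ according to $\zeta=(\zeta_1,\zeta_1',\zeta_2,\zeta_2')\in\{0,1\}^4$. For $j=1,2$, also remove $\tau_j$ blocks of $W_j$ and add $\tau_j+1-\zeta_j-\zeta'_j$ blocks of $U_j$. The result belongs to $\mathcal A$.

The product Ramsey theorem [7, Section 5.1] says the following. If the tuples of subsets of fixed sizes from four sufficiently large sets are 2-coloured, then the four sets have subsets of any prescribed size on which the colouring is constant. Apply it successively for each $\zeta$ and each admissible choice of sizes up to $L$. We obtain four families of $L$ blocks each, on which the value of $f$ depends only on $\zeta$ and $\tau=(\tau_1,\tau_2)$. Denote this value by $\varphi(\zeta,\tau)$. The number of blocks needed at the start depends only on $L$.

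*Step 2: sets far from $E$.* Let $5K\le\tau_1,\tau_2\le L-5K$, and consider the function of six Boolean variables
$$\psi(\zeta,\alpha,\beta)=\varphi(\zeta,(\tau_1+\alpha+\beta,\tau_2)).$$
Substitute members of $G\in\{F,\bar F\}$ for its variables. By ($*$), we can assign columns from $G$ to the blocks of $W_1$ and $U_1$ with row sums
$$(L-\tau_1)\mathbf 1-\alpha-\beta\qquad\text{and}\qquad\tau_1\mathbf 1+\alpha+\beta+\mathbf 1-\zeta_1-\zeta_1',$$
respectively. Do the same for $W_2,U_2$, without $\alpha,\beta$. Give $p_1,p_1',p_2,p_2'$ the columns $\zeta$, and give every other element the constant column prescribed by $E$.

This is the incidence matrix of one of our constraints. Hence $\psi$ preserves $G$. By Lemma 4.3, $\psi$ depends on at most one variable. Being symmetric in $\alpha$ and $\beta$, it depends on neither of them.

The same argument applies to $\tau_2$. So throughout this range $\varphi(\zeta,\tau)=\varphi^*(\zeta)$, where $\varphi^*$ depends on at most one variable.

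*Step 3: return to $E$.* Let $\zeta_j+\zeta_j'=1$ for $j=1,2$. Suppose that $\varphi(\zeta,0)=1$ and $\varphi^*(\zeta)=0$.

For each $j$, take $5K$ copies of the columns of $M$. Assign those with $0$ in row $i$ to distinct blocks of $U_j$, and those with $1$ in row $i$ to distinct blocks of $W_j$. Give all other elements the constant columns prescribed by $E$ and $\zeta$.

Row $l$ then describes a set with $\tau_1=\tau_2=5Kd_l$, where $2d_l$ is the Hamming distance between rows $i$ and $l$ of $M$. If $d_l>0$, this lies in the range of Step 2. So the values of $f$ form the vector $e(M,i)\notin G^*$, which violates a constraint.

If $\varphi(\zeta,0)=0$ and $\varphi^*(\zeta)=1$, use the complements of $M$ and $G^*$ instead. Thus $\varphi(\zeta,0)=\varphi^*(\zeta)$, and the Claim follows.

*Step 4: the form of $f$.* For elements $p,p'$ of weight $1$, write $p\to p'$ if $f=1$ on all sets containing $p$ but not $p'$, and $f=0$ on all sets containing $p'$ but not $p$.

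The sets containing $p$ but not $p'$ are connected by exchanges avoiding $p,p'$: first exchange the heavy elements for blocks, and then exchange single elements. So, by the Claim, if exchanging $p$ and $p'$ ever changes $f$, then $p\to p'$ or $p'\to p$.

Suppose that $p\to p'$, and let $s$ be another element of weight $1$. Compare the sets obtained by adding $p$, $p'$ or $s$ to a common set of weight $m-1$. We get $p\to s$ or $s\to p'$. We cannot have $p\to s$ and $s'\to p'$ for two distinct such elements $s,s'$, as a set containing $s,s'$ and omitting $p,p'$ shows. So either $p\to s$ for all $s$, and $f=\delta_p$; or $s\to p'$ for all $s$, and $f=\mathbf 1-\delta_{p'}$.

If no exchange of weight $1$ changes $f$, then $f$ depends only on the heavy elements. By the Claim it depends on at most one of them.

It remains to exclude $f=\mathbf 1-\delta_\omega$. Take $r\in F$ with $\mathbf 1-r\notin F$. Give $\omega$ the column $r$, and give the other columns of a full $F$-design to $K-1$ disjoint blocks of weight $w(\omega)$. Use constant columns to bring the weight of every row to $m$. The vector $\mathbf 1-\delta_\omega$ violates this constraint. □

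**Corollary 4.5** *Every member of $\mathcal P(\Gamma)$ has Property C if and only if every member of $\Gamma$ is reflective.*

**Proof.** One direction follows from Lemma 2.1. For the other, consider a polytope of Theorem 4.4. Since $\sum_\omega w(\omega)\delta_\omega=m\mathbf 1$, the vertices $\mathbf 0$ and $\mathbf 1$ are not adjacent. No other pair has sum $\mathbf 1$, because any two elements lie in a common member of $\mathcal A$. Apply Lemma 4.2. □

## 5 Mihail–Vazirani conjecture

It is convenient to restate Theorem 4.4. A *register* is a finite set of states, two of which are called $\bot$ and $\top$, together with a probability distribution $\mu$ satisfying $\mu(\bot)=0$. A *bit* of the register is a 0-1 function on its states which is $0$ at $\bot$, is $1$ at $\top$, and has mean $1/2$.

Encode a state by the values of all the bits. Then $\bot$ is $\mathbf 0$, $\top$ is $\mathbf 1$, and
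$$\text{a random state with distribution }\mu\text{ has mean }(\bot+\top)/2.\tag{1}$$

Let $\Omega$ be the set of the other states, weighted in proportion to $\mu$. The bits correspond to the members of $\mathcal A$. If the hypotheses of Theorem 4.4 hold, the encoded states are the solutions of an $\{F,\bar F\}$-system. We combine registers by identifying bits. A solution is then a choice of states on which identified bits agree.

The idea of the next lemma is as follows. A new point can join one of $q$ separate points in $q$ ways. If the points are coloured with $Q$ colours, it can join a colour class in only $Q$ ways.

**Lemma 5.1** *Let $Q$ be a sufficiently large power of two, depending only on $F$, and let $q,N\ge1$. There is an $\{F,\bar F\}$-system with two distinguished variables $t,t'$ whose sets $X_{tt'}$ of solutions satisfy*
$$|X_{00}|=(q+1)^N,\qquad |X_{11}|=1,\qquad |X_{10}|=|X_{01}|=Q^{q+1+N},$$
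$$X_{00}+X_{11}\subseteq\operatorname{conv}X_{10}+\operatorname{conv}X_{01}.\tag{2}$$
*For fixed $Q$ and $q$, it has $\Theta(N)$ variables.*

**Proof.** Let $H$ be the vector space over $GF(2)$ with $Q$ elements. For each non-zero linear form $g$ on $H$, put $d_g(\lambda)=1+g(\lambda)\pmod 2$ and $d_g(\bot)=0$. Together, these functions distinguish the elements of $H\cup\{\bot\}$.

First let $N=1$. We use the following registers, with $0\le i,j\le q$.

- $B$ has states $\bot$, $\top$ and $(c_0,\dots,c_q,\sigma)\in H^{q+1}\times\{1,2\}$. Its distribution is uniform on these tuples. The variables $t,t'$ are its bits indicating $\sigma=1$ and $\sigma=2$.

- $D_i$ has states $H\cup\{\bot\}$, with $\top=0$. Its distribution is uniform on $H$.

- $W$ has states $\bot$, $\top$ and $(\lambda,\sigma)\in H\times\{1,2\}$. Its distribution is uniform on these pairs. Its bits indicating $\sigma=1,2$ are identified with $t,t'$. Its bits $d_g(\lambda)$ are identified with the bits $d_g$ of $D_0$.

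- $T_{ijg}$, for $i<j$ and $g\ne0$, has states $\bot,\top,s_{10},s_{01}$ and the pairs in $(H\setminus\{0\})^2$. To define its distribution, choose $(\lambda,\lambda')\in H^2$ uniformly. Keep the pair if both entries are non-zero. Otherwise take $\top$, $s_{10}$ or $s_{01}$ according as $(d_g(\lambda),d_g(\lambda'))$ is $11$, $10$ or $01$.

The functions $d_g(\lambda),d_g(\lambda'),d_g(\lambda+\lambda')$ define three bits of $T_{ijg}$, with values $100$ at $s_{10}$ and $010$ at $s_{01}$. Identify them with $d_g$ of $D_i$, $d_g$ of $D_j$, and $d_g(c_i+c_j)$ of $B$, respectively.

The bits of $T_{ijg}$ which equal $1$ at both $s_{10}$ and $s_{01}$ correspond to the subsets of $(H\setminus\{0\})^2$ of size $Q^2/2-2Q+1$. For fixed $i,j$, identify these bits across all $g$. This says exactly that the registers $T_{ijg}$ are all in state $\bot$, or all in the same pair, or all in $\{\top,s_{10},s_{01}\}$.

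Theorem 4.4 applies to $B,D_i,W$ with $\eta=1$. It applies to $T_{ijg}$ with
$$\eta=Q/2,\qquad m=Q^2/2-Q+1,\qquad w(\Omega)-m=Q^2/2.$$

*The solutions.* Let $C_{ij}$ be $\bot$, $0$ or $c_i+c_j$ according as $B$ is $\bot$, $\top$ or a tuple. We claim that the registers $T_{ijg}$ have consistent states exactly when $(D_i,D_j,C_{ij})$ is one of
$$(\bot,\bot,\bot),\quad(0,\bot,\bot),\quad(\bot,0,\bot),\quad(\lambda,\lambda',\lambda+\lambda')\ \ (\lambda,\lambda'\in H),\tag{3}$$
and that these states are then unique.

The common state $\bot$ gives the first triple. A common pair gives the last triple with $\lambda,\lambda'\ne0$. In the remaining case, no $g$ has $d_g(D_i)=d_g(D_j)=0$. Any two non-zero vectors admit a linear form equal to $1$ on both, so $D_i=0$ or $D_j=0$. If $D_i=0$, the remaining conditions say precisely that $C_{ij}=D_j$, and they determine each $T_{ijg}$. The case $D_j=0$ is symmetric. This proves the claim.

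Now we count, using (3).

- If $B=\bot$, then $W=\bot$ and $D_0=\bot$. Either all $D_i$ are $\bot$, or exactly one $D_l$ with $1\le l\le q$ is $0$ and the rest are $\bot$. Call these $q+1$ solutions $x^*$ and $x^l$.
- If $B=\top$, then $W=\top$ and all $D_i$ are $0$. Call this solution $y$.
- If $B$ is a tuple, then $D_i=\gamma+c_i$ for all $i$, with an arbitrary $\gamma\in H$. This gives $Q$ solutions.

*The inclusion (2).* Choose the tuple in $B$ uniformly. For $x^*$, choose $\gamma$ uniformly and independently. For $x^l$, put $\gamma=c_l$. We check that the resulting random solution has mean $(x^*+y)/2$ or $(x^l+y)/2$, respectively.

For $x^*$, every register has its distribution $\mu$, and (1) applies. For $x^l$, the same holds for every register not indexed by $l$, since the vectors $c_l+c_i$ $(i\ne l)$ are independent and uniform. The register $D_l$ is always $0$, as it is in $x^l$ and $y$. A register $T_{ljg}$ is $s_{10}$ or $\top$ with equal probabilities, and these are its states in $x^l$ and $y$. The registers $T_{ilg}$ are symmetric. Conditioning on $\sigma=1$ and $\sigma=2$ gives (2).

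For general $N$, use one register $B$ and $N$ copies of all the others. The counts multiply. For (2), use one random tuple in $B$, and choose $\gamma$ in each copy as above. □

**Proof of Theorem 1.1(2).** Fix $Q$ as in Lemma 5.1, and put
$$q=Q^9-1,\qquad A=Q^{9N},\qquad M=Q^{q+1+N}.$$
Complementing all variables interchanges $F$ and $\bar F$. So there is a second system satisfying (2), with $|X_{00}|=1$, $|X_{11}|=A$ and $|X_{10}|=|X_{01}|=M$.

Take three variables $t_1,t_2,t_3$. To each of their three pairs, attach one copy of each of the two systems. All other variables of these six copies are distinct. Let $P$ be the resulting polytope, and let $V_t$ be its set of vertices with a given $t\in\{0,1\}^3$. Each $V_t$ is a product over the six copies, and
$$|V_{000}|=|V_{111}|=A^3,\qquad |V_t|=AM^4\ \text{ for the other six }t.$$

Let $x\in V_t$ and $y\in V_{t'}$, where $t\le t'$ differ in at least two co-ordinates. Choose one such co-ordinate $i$, and put $s=t+e_i$ and $s'=t'-e_i$, where $e_i$ is the unit vector. On the two distinguished variables of any copy, there are two possibilities. Either $s,s'$ restrict to the same two patterns as $t,t'$, in some order; or $t,t'$ restrict to $00,11$ and $s,s'$ to $10,01$, in some order. Using (2) in the second case, we get
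$$x+y\in\operatorname{conv}V_s+\operatorname{conv}V_{s'}.$$
Neither $s$ nor $s'$ equals $t$ or $t'$. Hence $x$ and $y$ are not adjacent.

Let $S$ consist of the vertices with $t_1+t_2+t_3\le1$. It contains exactly half of the vertices. By the above, no edge of $\delta(S)$ meets $V_{000}$ or $V_{111}$. Therefore
$$h(P)\le\frac{(3AM^4)^2}{A^3}=9\,Q^{8(q+1)}\,Q^{-N}.$$
By Lemma 4.2, $P$ is affinely isomorphic to a member of $\mathcal P(\Gamma)$ with $\Theta(N)$ co-ordinates. Since $Q$ and $q$ depend only on $R$, the theorem follows. □

The criterion is easy to apply. For example, it settles all cardinality constraints.

**Corollary 5.2** *Let $\Gamma$ consist of the constraint $l\le z_1+\dots+z_k\le u$, with integers $0\le l\le u\le k$ and $(l,u)\ne(0,k)$. If $u-l\le1$, every member of $\mathcal P(\Gamma)$ has edge expansion at least one. If $u-l\ge2$, then $\mathcal P(\Gamma)$ contains polytopes with exponentially small edge expansion.*

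**Proof.** If $u-l\le1$, the constraint is affinely equivalent to an equation, with at most one 0-1 slack variable. So it is reflective. If $u-l\ge2$ and $u<k$, fix $u-2$ variables to $1$ and $k-u-1$ variables to $0$. This gives the non-reflective face $z_1+z_2+z_3\le2$. If $l>0$, complement the variables first. □

## 6 Discussions

Theorem 1.1 can be stated without reference to $\Gamma$. Consider the classes of 0-1 polytopes closed under faces and under forming systems. Among them, the reflective polytopes form the unique largest class which satisfies the Mihail–Vazirani conjecture. This stays true if the bound one is relaxed to an inverse polynomial. By Corollary 4.5, they also form the largest such class with Property C.

The proof of Theorem 1.1(2) uses faces, through Lemma 4.2. It does not classify the expansion of the full solution polytopes alone. Also, Theorem 1.1(1) is a statement about graphs, and it gives no efficient way of generating neighbours.

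Finally, we return to paths. A non-revisiting path has length at most the Hirsch bound (see [11]). Santos [18] disproved the Hirsch conjecture, and with it the non-revisiting path conjecture, for general polytopes. For 0-1 polytopes the Hirsch bound holds. Moreover, the paths of Matsui and Tamura are monotone in each co-ordinate, so they never revisit a facet of the surrounding cube. Theorem 3.2 extends this to all facets when the polytope is reflective. The hypothesis cannot be dropped.

**Theorem 6.1** *There is a 0-1 polytope in $\mathbb R^9$ with 50 vertices in which $\mathbf 0$ and $\mathbf 1$ are vertices joined by no non-revisiting path.*

**Proof.** Use variables $t_i,u_i,v_i$, with $i$ taken modulo $3$. For each $i$, allow exactly the following values, where $*$ is arbitrary.

| $t_{i-1}t_it_{i+1}$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
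| $u_iv_i$ | 00 | $*0$ | 00, 11 | $0*$ | $1*$ | 01, 10 | $*1$ | 11 |

There are $2+6\cdot2^3=50$ solutions. Call $t_1+t_2+t_3$ the *level* of a vertex. The only vertices of levels $0$ and $3$ are $\mathbf 0$ and $\mathbf 1$. They are not adjacent, since their midpoint is the average of the other 48 vertices.

Write a column of the table as $(t_{i-1}t_it_{i+1};u_i,v_i)$. For $w\in\{0,1\}$ and $\bar w=1-w$, we have
$$\begin{aligned}
(110;1,w)&=(100;\bar w,0)+(010;w,w),\\
(101;w,\bar w)&=(100;w,0)+(001;0,\bar w),\\
(100;w,0)+(111;1,1)&=(110;1,w)+(101;w,\bar w),\\
(010;w,w)+(111;1,1)&=(110;1,w)+(011;w,1).
\end{aligned}$$
The table is symmetric under exchanging $t_{i-1}$ with $t_{i+1}$ and $u_i$ with $v_i$. Apply these identities and their mirror images for all three $i$. They show that $\mathbf 0$ has no neighbour of level $2$, and that $\mathbf 1$ has no neighbour of level $1$.

Suppose that $(\mathbf 0,x,\dots,y,\mathbf 1)$ is a non-revisiting path. Then $x$ has level $1$, $y$ has level $2$, and
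$$x\in[\mathbf 0,y],\qquad y\in[x,\mathbf 1].$$
In particular $x\le y$. Let $t_i$ be the $t$-co-ordinate in which they differ. By symmetry, we may assume that their columns for this $i$ are $(100;u,0)$ and $(110;1,v)$.

On the face $t_{i+1}=0$, the table gives
$$0\le u_i-v_i\le t_{i-1}.$$
The vertex $\mathbf 0$ satisfies both inequalities with equality. The vertex $y$ does so for the first if $v=1$, and for the second if $v=0$. Hence $x\in[\mathbf 0,y]$ forces $u=1-v$.

On the face $t_{i-1}=1$, the table gives
$$t_{i+1}\le u_i+v_i-t_i\le1.$$
The vertex $\mathbf 1$ satisfies both inequalities with equality. The vertex $x$ does so for the first if $u=0$, and for the second if $u=1$. Hence $y\in[x,\mathbf 1]$ forces $v=u$. This is a contradiction. □

The obstruction above is similar to the incidence patterns without 2-cycles used by Matschke, Santos and Weibel [13]. We do not know whether non-revisiting paths fail in $\mathcal P(\{R\})$ for every non-reflective $R$.
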